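\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Exact Asymptotics for Transient Congestion in the $M_t/G/n$ Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider the $n$-server queue with Poisson arrivals of rate $n\lambda(s)$, where $\lambda$ is continuous and positive, and with any positive, continuously differentiable service time density. For fixed $t$ and $n\to\infty$ we obtain, with relative error $o(1)$, the probability that $k\sim nx$ customers are present at time $t$. Here $x$ lies above the fluid limit, and the initial and final numbers of customers per server are bounded away from the critical value $1$. We prove that every most likely path crosses the critical level finitely often and with nonzero slope. The probability is then asymptotic to a finite sum of Laplace integrals over the crossing times, with phase and amplitude given by two Volterra equations. The most likely path need not be unique or nondegenerate, so the formula also holds at transition points and cusps, of the kind found by Zhen and Knessl for the Halfin-Whitt diffusion. It gives the delay probability as well, provided that no most likely path is tangent to the critical level at time $t$. Finally, we consider a stable system with constant arrival rate that starts with a backlog and equilibrium residual service times. At every large time there is a level at which the most likely path jumps, from one that clears the backlog to one that never does.
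\end{abstract}

\section{Introduction}

We consider a first-come first-served queue with $n$ servers, time-dependent Poisson arrivals and general service times, and let $N(s)$ be the number of customers present at time $s$. While $N<n$ the customers evolve independently, as in an infinite-server queue. While $N>n$ the servers behave as independent renewal processes. Each regime is solvable by itself, and the difficulty of the model comes from the switching between them. We ask for the probability that the system is unusually congested at a given time $t$, and for the way in which this happens.

For exponential service much is known. Halfin and Whitt \cite{hw} obtained a diffusion limit with a spare capacity parameter $\beta$, and van Leeuwaarden and Knessl \cite{lk} computed the Laplace transform of its transient density. Zhen and Knessl \cite{zk} expanded this density for $\beta\to\infty$, starting from a large backlog. They found a competition between paths that keep the backlog and paths that clear it and then build a new queue. They also found a transition curve that ends in a cusp, where the prefactor changes its order of magnitude. They derived these results from parabolic cylinder functions and, except at the cusp, again by the ray method of geometrical optics (see \cite{dk} for another use of this method in queueing). Both derivations rest on a forward equation in one space variable, which is not available for other service distributions.

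For general service, fluid and diffusion-scale limits are given by Kaspi and Ramanan \cite{kr} and by Reed \cite{reed}. Puhalskii \cite{p1,p2} proved moderate deviation principles near critical load, in the transient and the stationary case. Large deviations at speed $n$ are treated in \cite{sw,abdw} for Markovian queues and in \cite{bl} for the loss system. These deviation results concern the logarithm of a probability. We know of no earlier formula, with general service and switching between the two regimes, for the transient probability itself in the sense of Bahadur and Rao \cite{br}.

Here we prove such a formula for the queue itself, with no diffusion approximation. We assume a positive $C^1$ service density, a fixed time $t$, and a level above the fluid limit. The initial level must be away from the critical level $N=n$. The final level may be critical if a non-tangency condition holds. Although the state of the queue is infinite-dimensional in the limit, the answer is a finite sum of finite-dimensional integrals. The reason is that a most likely path can neither touch the critical level tangentially nor travel along it, at any time strictly between $0$ and $t$. Limit theorems for time-varying queues commonly assume a property of this kind for the fluid path (see \cite{lw}). For paths to congestion it turns out to be automatic. We also show that the competition found in \cite{zk} occurs for every service density in our class that has a finite mean.

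The proofs use an exponential change of measure indexed by the set of times at which all servers are busy. Its likelihood ratio is explicit up to one nonnegative term. We remove that term by integrating over the switching times, an idea similar to the Gaussian transform used for the Curie-Weiss model \cite{en}. The tilted queue is controlled through Reed's decomposition \cite{reed}. The argument that excludes tangency is related to second variation arguments for the unstable obstacle problem \cite{mw}.

Section 2 states and interprets the results. In section 3 we construct the tilted queue. Theorem \ref{th1} is proved in section 4, and the main result, Theorem \ref{th2}, in section 5. In section 6 we treat the backlog problem and compare with \cite{zk}.

\section{Summary of results}

Fix $t>0$. Arrivals are Poisson with rate $n\lambda(s)$, where $\lambda$ is continuous and positive. Service times have density $f$. The number $N(0)$ is deterministic, and the customers in service at time $0$ have residual service times with density $f_0$. The arrivals and all these times are independent. We assume throughout that $f$ and $f_0$ are $C^1$ on $[0,\infty)$ and positive on $(0,\infty)$. This includes the Erlang, hyperexponential and lognormal densities, and no moments are required. We write $\bar F(y)=\int_y^\infty f$ and $Z(s)=N(s)-n$, and consider the limit
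\begin{equation}\label{limit}
n\to\infty,\qquad N(0)/n\to x_0\ge 0,\qquad k/n\to x .
\end{equation}
We set $b_0=\min(x_0,1)$ and $q_0=(x_0-1)^+$.

Let $\mathcal C$ be the set of measurable $c:[0,t]\to[0,1]$, with the weak$^*$ topology of $L^\infty$. It is compact and metrizable. One should think of $c$ as the indicator of the times at which there is a queue. For $c\in\mathcal C$ and $\theta\ge0$ we look for a continuous function $p$ on $[0,t]$ such that
\begin{equation}\label{Hhg}
H(s)=\theta-\int_s^tp,\qquad h(s)=-\int_s^tcp,\qquad g(s)=H(s)-h(s),
\end{equation}
with $h$ extended by $h=\theta$ on $(t,\infty)$, satisfy the backward equation
\begin{equation}\label{back}
e^{H(s)}=\int_0^\infty e^{h(s+y)}f(y)\,dy,\qquad 0\le s\le t .
\end{equation}
There is exactly one such $p$ (Lemma \ref{l1}). With $e^{H_0}=\int_0^\infty e^{h}f_0$ we define
\begin{equation}\label{Lam}
\Lambda(c,\theta)=\int_0^t\lambda\,(e^{g}-1)\,ds+q_0\,g(0)+b_0H_0+(1-b_0)h(0),
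\end{equation}
\begin{equation}\label{SI}
S(c)=\max_{\theta\ge0}\big[\theta x-\Lambda(c,\theta)\big],\qquad I=I(x)=\min_{c\in\mathcal C}S(c).
\end{equation}
We call $(c,\theta)$ an \emph{optimal pair} if $c$ attains this minimum and $\theta$ attains the maximum for $c$.

Next, for $0\le s\le r\le t$, put
$$\Pi(s,r)=1-\int_s^rf(y-s)e^{h(y)-H(s)}dy,\qquad \Pi^0(r)=1-\int_0^rf_0(y)e^{h(y)-H_0}dy,$$
and $\kappa=\partial\Pi/\partial s$. The \emph{ray} $z=z_{c,\theta}$ is the solution of the forward equation
\begin{equation}\label{forw}
1+z(r)=b_0\Pi^0(r)+q_0\Pi(0,r)+\int_0^r\Pi(s,r)a(s)\,ds+\int_0^r\kappa(s,r)z^+(s)\,ds
\end{equation}
with $a=\lambda e^g$. It is a $C^1$ function with $z(0)=x_0-1$. For $\theta=0$ we have $p=0$, and $z$ is the fluid limit of $Z/n$. Thus $\bar x=1+z_{c,0}(t)$ is the typical value of $N(t)/n$. The rays of optimal pairs are called \emph{optimal rays}, and $\mathcal Z$ denotes the set of these.

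\begin{theorem}\label{th1}
Let $x>\bar x$ in (\ref{limit}).
\begin{enumerate}
\item[(i)] We have $n^{-1}\log P(N(t)\ge k)\to-I$. Given $N(t)\ge k$, the uniform distance from $Z/n$ to $\mathcal Z$ tends to $0$ in probability.
\item[(ii)] If $(c,\theta)$ is an optimal pair, then $\theta$ is the only maximizer for $c$ in (\ref{SI}), $\theta>0$ and $\Lambda_{\theta\theta}(c,\theta)>0$. Its ray satisfies $z(t)=x-1$ and $c=1_{\{z>0\}}$ a.e.
\item[(iii)] An optimal ray has $z'(s)\ne0$ at every $s\in(0,t)$ where $z(s)=0$.
\end{enumerate}
\end{theorem}

Part (iii) reduces the problem to finitely many variables. For $\alpha=(\alpha_1,\dots,\alpha_j)$ in the open simplex $0<\alpha_1<\dots<\alpha_j<t$, let $c_\alpha$ be the $\{0,1\}$-valued function that starts at $1_{\{x_0>1\}}$ and switches at each $\alpha_i$. Let $\mathcal O_j$ be the set of those $\alpha$ for which $S(c_\alpha)=I$. For $j=0$ the simplex is one point, and integration over it means evaluation.

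A subscript $n$ on $\Lambda$, $S$ or $I$ means that $x_0$ and $x$ are replaced by $N(0)/n$ and $k/n$. We write $S_n(\alpha)=S_n(c_\alpha)$ and let $\theta_\alpha$ be the corresponding maximizer. The functions $p_\alpha$, $z_\alpha$ and the number $\sigma_\alpha^2=\partial_\theta^2\Lambda_n$ are evaluated at $(c_\alpha,\theta_\alpha)$, with initial level $N(0)/n$. Finally,
\begin{equation}\label{amp}
G_n(\alpha)=\prod_{i=1}^j\bigg[\frac{n\,p_\alpha(\alpha_i)\,|z_\alpha'(\alpha_i)|}{2\pi}\bigg]^{1/2}.
\end{equation}

\begin{theorem}\label{th2}
Let $x>\bar x$ and $x_0\ne1$ in (\ref{limit}), and assume one of the following:
\begin{enumerate}
\item[(a)] $x\ne1$;
\item[(b)] $x=1$, $k-n$ is bounded, and every optimal ray has $z'(t)\neq0$.
\end{enumerate}
Then every minimizer of $S$ is of the form $c_\alpha$, the sets $\mathcal O_j$ are compact, and there is a largest $J$ with $\mathcal O_J\neq\emptyset$. Let $U_j$ be a sufficiently small compact neighborhood of $\mathcal O_j$, empty if $\mathcal O_j$ is empty. For large $n$ and $\alpha\in U_j$ the maximizer $\theta_\alpha$ is unique, and
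\begin{equation}\label{main}
P(N(t)=k)\sim\sum_{j=0}^J\int_{U_j}G_n(\alpha)\,\frac{e^{-nS_n(\alpha)}}{\sigma_\alpha\sqrt{2\pi n}}\,d\alpha ,
\end{equation}
\begin{equation}\label{tail}
P(N(t)\ge k)\sim\sum_{j=0}^J\int_{U_j}\frac{G_n(\alpha)}{1-e^{-\theta_\alpha}}\,\frac{e^{-nS_n(\alpha)}}{\sigma_\alpha\sqrt{2\pi n}}\,d\alpha .
\end{equation}
Moreover, for some positive constants $\gamma$ and $C$ and all large $n$,
\begin{equation}\label{poly}
\gamma\, n^{-1/2}\le e^{nI_n}P(N(t)=k)\le C\,n^{(J-1)/2}.
\end{equation}
\end{theorem}

With $k=n$, (\ref{tail}) is the probability that a customer arriving at time $t$ has to wait. In case (a) there is no hypothesis on the optimal rays, and $k/n$ may approach $x$ at any rate. Thus one formula covers ordinary points, transition points and cusps, together with their neighborhoods.

To see how these cases arise, take $N(0)=nx_0$ and $k=nx$, so that $S_n=S$. If $S(\alpha)$ is $C^2$ with a nonsingular Hessian at each minimizer, Laplace's method turns (\ref{main}) into a ray expansion:
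\begin{equation}\label{rays}
P(N(t)=k)\sim\frac{e^{-nI}}{\sqrt{2\pi n}}\sum_{z\in\mathcal Z}\bigg[\frac{\prod_i p(\alpha_i)|z'(\alpha_i)|}{\Lambda_{\theta\theta}\,\det S''(\alpha)}\bigg]^{1/2}.
\end{equation}
Suppose instead that there is a single optimal ray, with one crossing $\alpha^*$, and that $S(\alpha)-I\sim b(\alpha-\alpha^*)^4$ with $b>0$. Then
$$P(N(t)=k)\sim\frac{\Gamma(1/4)}{4\pi(bn)^{1/4}}\bigg[\frac{p(\alpha^*)|z'(\alpha^*)|}{\Lambda_{\theta\theta}}\bigg]^{1/2}e^{-nI}.$$
The gain of a factor $n^{1/4}$ corresponds to the gain $\beta^{1/2}$ at the cusp in \cite{zk}.

Our last result concerns the recovery from a backlog.

\begin{theorem}\label{th3}
Let $\lambda\in(0,1)$ be constant, let $f$ have mean $1$, and let $f_0=\bar F$ and $x_0>1$. For all large $t$ we have $\bar x<1$, and there is a level $x_*(t)>1$, with $x_*(t)\to\infty$, such that:
\begin{enumerate}
\item[(i)] for $1<x<x_*(t)$, every optimal ray changes sign at least twice;
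\item[(ii)] for $x=x_*(t)$, one optimal ray is positive on $[0,t]$ and another is negative on some interval;
\item[(iii)] for all sufficiently large $x$, there is only one optimal ray, and it is positive on $[0,t]$.
\end{enumerate}
\end{theorem}

So a moderately long queue at time $t$ was most likely formed after the backlog had been cleared, while a very long one has most likely never emptied. By (ii), the most likely path changes discontinuously at $x_*(t)$. This is the counterpart of the curve $t_2$ in \cite{zk}. We do not claim that $I$ has a corner there.

We do not treat levels $x\le\bar x$, the case $x_0=1$, the tangent case excluded in (b), or times $t$ that grow with $n$.

\section{Analysis of the tilted queue}

From now on $\|\cdot\|$ is the supremum norm on $[0,t]$, and $C,\gamma$ are positive constants that may change from line to line. In this section they are uniform in $c\in\mathcal C$ and in bounded ranges of $\theta$, $x_0$ and $\|a\|$.

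\begin{lemma}\label{l1}
Equation (\ref{back}) has a unique solution $p$, and
\begin{equation}\label{bounds}
p(s)\ge(1-e^{-\theta})f(t-s),\qquad 1+(e^\theta-1)\bar F(t-s)\le e^{g(s)}\le e^\theta,\qquad h(s)\ge\log\bar F(t).
\end{equation}
For bounded $\theta$, the map $(c,\theta)\mapsto p\in C[0,t]$ is continuous, is Lipschitz in $\theta$ and in the $L^1$ norm of $c$, and has bounded $\theta$-derivatives of every order. The same is true of $\Lambda$, and $\Lambda_{\theta\theta}$ is continuous.
\end{lemma}

\begin{proof}
Since (\ref{back}) holds at $s=t$, it is equivalent to its derivative,
\begin{equation}\label{volt}
p(s)e^{H(s)}=(e^\theta-1)f(t-s)+\int_s^tc(r)p(r)e^{h(r)}f(r-s)\,dr .
\end{equation}
Write this as $p=\mathcal T(p,c,\theta)$. On bounded sets we have $|\mathcal Tp-\mathcal T\tilde p|(s)\le C\int_s^t|p-\tilde p|$. Hence a unique solution exists backward from $t$ for as long as it stays bounded.

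The function $u=pe^H$ solves a linear Volterra equation with the nonnegative kernel $c(r)e^{-g(r)}f(r-s)$. So $u(s)\ge(e^\theta-1)f(t-s)$, and $H$, $h$, $g$ are nondecreasing. Then (\ref{back}) gives
$$e^\theta\ge e^{g(s)}\ge1-\bar F(t-s)+e^{\theta-h(s)}\bar F(t-s),$$
and (\ref{bounds}) follows. Gronwall's inequality now bounds $u$ and $p$, so the solution exists on $[0,t]$.

The map $\mathcal T$ is smooth on $C[0,t]\times L^1\times\mathbb R$, with derivatives bounded on bounded sets. At a solution, $\partial_p\mathcal T$ obeys the Volterra estimate above, so $\mathrm{id}-\partial_p\mathcal T$ has an inverse of norm at most $e^{Ct}$. The implicit function theorem gives the Lipschitz and derivative bounds.

By (\ref{volt}) the functions $p$ are uniformly Lipschitz in $s$. Along a convergent sequence of pairs $(c,\theta)$, any uniform limit of them solves the limiting equation. This proves continuity. The claims for $\Lambda$ follow from (\ref{Lam}), and $\Lambda_{\theta\theta}$ is continuous as a uniform limit of second difference quotients.
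\end{proof}

By (\ref{bounds}) and $H_0\ge h(0)$,
\begin{equation}\label{coerc}
\Lambda(c,\theta)\ge(e^\theta-1)\int_0^t\lambda(s)\bar F(t-s)\,ds+\log\bar F(t),\qquad\Lambda(c,0)=0 .
\end{equation}
So only a bounded range of $\theta$ matters in (\ref{SI}). It follows that $S$ and $I$ are nonnegative and continuous in all their arguments, and that $S$ is Lipschitz in the $L^1$ norm of $c$.

The kernels $\Pi$, $\Pi^0$, $\kappa$ and their $r$-derivatives are continuous, and they inherit the dependence on $(c,\theta)$ in Lemma \ref{l1}. Hence (\ref{forw}) has a unique solution for each continuous $a$, and this solution is $C^1$. By Gronwall's inequality, $z_{c,\theta}\in C^1[0,t]$ is continuous in $(c,\theta,x_0)$ and Lipschitz in $\theta$. In particular $\mathcal Z$ is compact in $C^1$.

For a positive continuous $a$, let $P^a_{c,\theta}$ be the law of the following queue on $[0,t]$. Arrivals have rate $na(s)$. A service that begins at time $s$ ends at a time with density $f(r-s)e^{h(r)-H(s)}$, $r>s$. An initial service ends at a time with density $f_0(r)e^{h(r)-H_0}$. These are probability densities by (\ref{back}) and the definition of $H_0$. We record the full length of every service begun by time $t$, and we omit the superscript when $a=\lambda e^g$. Since $h$ is nondecreasing, \emph{the tilted hazard rates do not exceed the original ones}. They are therefore bounded on $[0,t]$, uniformly in all $(c,\theta)$. For a bounded function $\zeta$ put
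\begin{equation}\label{D}
D_{c,\theta}(\zeta)=\int_0^tp\,(\zeta^+-c\,\zeta)\,ds\ \ge0 .
\end{equation}

\begin{lemma}\label{l2}
For every $n$,
$$\log\frac{dP_{c,\theta}}{dP}=\theta N(t)-n\Lambda_n(c,\theta)-D_{c,\theta}(Z).$$
\end{lemma}

\begin{proof}
Let $A$ count arrivals and let $K$ count the services begun after time $0$. Put $Q=Z^+$ and $B=N-Q$, so that $A-K=Q-Q(0)$. The arrivals contribute $\int g\,dA-n\int\lambda(e^g-1)$ to the logarithm. A service from $s$ to $r$ contributes $h(r)-h(s)-g(s)$. An initial service ending at $r$ contributes $h(r)-h(0)-(H_0-h(0))$. The increments of $h$ add up to $\int_0^tBcp+\theta B(t)$, while
$$\int_0^tg\,d(A-K)=\theta Q(t)-g(0)Q(0)-\int_0^tQ(1-c)p .$$
We add these terms and use $B=n+Z-Z^+$ and $\int_0^tcp=-h(0)$.
\end{proof}

Thus the likelihood ratio is a function of $N(t)$ alone on paths whose sign agrees with $c$. To measure the fluctuations of $Z$ about a function $\zeta$ we use
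$$W_\delta(\zeta)=\sup_{0\le s\le r\le t}\Big\{\big|Z(r)-Z(s)-n\zeta(r)+n\zeta(s)\big|-\delta n(r-s)\Big\}.$$

\begin{lemma}\label{l3}
Let $z$ solve (\ref{forw}) with $x_0=N(0)/n$. For $0<\delta\le1$ and $0\le y\le\delta n$,
$$P^a_{c,\theta}\big(W_\delta(z)>y\big)\le Cn^2e^{-\gamma\delta y}.$$
In particular $\|Z/n-z\|\le(t+1)\delta$, except with probability at most $Cn^2e^{-\gamma\delta^2n}$.
\end{lemma}

\begin{proof}
Put $\hat A(r)=A(r)-n\int_0^ra$ and
$$M(r)=B(r)-B(0)\Pi^0(r)-\int_0^r\Pi(s,r)\,dK(s).$$
We substitute $dK=dA-dQ$, integrate by parts and subtract (\ref{forw}). For $Y=Z-nz$ this gives
$$Y(r)=M(r)+\hat A(r)+\int_0^r\kappa(s,r)\big[Z^+(s)-nz^+(s)-\hat A(s)\big]ds .$$
By Gronwall's inequality $\|Y\|\le C(\|M\|+\|\hat A\|)$. So the integral is Lipschitz in $r$, with constant $C(\|M\|+\|\hat A\|)$. It suffices to show, for $V=M$ and $V=\hat A$, that
\begin{equation}\label{incr}
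|V(r)-V(s)|\le\delta n(r-s)+y\quad\text{for all }s\le r,
\end{equation}
except with probability $Cn^2e^{-\gamma\delta y}$. Indeed (\ref{incr}) implies $\|V\|\le(t+1)\delta n$, and we may apply it with $\delta$ and $y$ divided by a large constant.

Reveal first the arrivals, and then the services in the order in which they begin. Each starting time is determined by what has already been revealed. Hence $M(s)-M(r)$ is a sum of martingale differences, one for each service. Each is the indicator that the service ends in $(s,r]$, minus its conditional probability, which is at most $C(r-s)$. Outside an event of probability $e^{-n}$ there are at most $Cn$ services.

By Freedman's inequality \cite{fr}, a martingale with increments bounded by $1$ and total conditional variance at most $v$ exceeds $w$ in modulus with probability at most $2\exp(-w^2/(2v+2w))$. With $v=Cn(r-s)$ and $w=\delta n(r-s)+y$ this is at most $2e^{-\gamma\delta y}$. The same bound holds for the Poisson increments of $\hat A$.

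We take a union bound over the points of a grid of mesh $t/n$. Each $V$ is a monotone process plus a process with Lipschitz constant $Cn$. So its oscillation in a grid cell exceeds the modulus of its increment over the cell by at most $C$. This gives (\ref{incr}), after a change of constants.
\end{proof}

\section{Analysis of the optimal rays}

We first compare an upper and a lower bound for $P(N(t)\ge k)$. Theorem \ref{th1} will follow from the cases of equality.

\begin{lemma}\label{l4}
For any $x$ in (\ref{limit}) we have $\limsup n^{-1}\log P(N(t)\ge k)\le-I$. For each $\varepsilon>0$,
$$\limsup n^{-1}\log P\big(N(t)\ge k,\ \mathrm{dist}(Z/n,\mathcal Z)\ge\varepsilon\big)<-I .$$
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of functions whose supremum norm and total variation are at most $L$. It is compact in $L^1$ by Helly's theorem. The variation of $Z$ is at most $N(0)+2A(t)$, so $P(Z/n\notin\mathcal K)\le e^{-n(I+1)}$ if $L$ is large.

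For each $c$ choose a maximizer $\theta$ in (\ref{SI}), with its function $p$, and a number $\eta_c>0$. By the compactness of $\mathcal K$, the set
$$V_c=\Big\{\tilde c\in\mathcal C:\ \sup_{\zeta\in\mathcal K}\Big|\int_0^tp\,(\tilde c-c)\,\zeta\Big|<\eta_c\Big\}$$
is an open neighborhood of $c$. Finitely many of these sets cover $\mathcal C$. Now $D_{c,\theta}(Z)=\int p\,(1_{\{Z>0\}}-c)Z$. So on the event $\{N(t)\ge k,\ Z/n\in\mathcal K,\ 1_{\{Z>0\}}\in V_c\}$, Lemma \ref{l2} gives
$$dP/dP_{c,\theta}\le\exp\big[-n(S(c)-\eta_c-o(1))\big].$$
Taking all $\eta_c$ small proves the first claim.

For the second claim we take $\eta_c=(S(c)-I)/2$ when $S(c)>I$. When $S(c)=I$ the ray $z_{c,\theta}$ lies in $\mathcal Z$. Lemma \ref{l3} then gives $P_{c,\theta}(\mathrm{dist}(Z/n,\mathcal Z)\ge\varepsilon)\le e^{-\gamma n}$ for large $n$, and we take $\eta_c=\gamma/2$.
\end{proof}

Write $\mathcal H(a|b)=\int_0^t\big(a\log(a/b)-a+b\big)ds$.

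\begin{lemma}\label{l5}
Let $\zeta$ solve (\ref{forw}) for some $(c,\theta)$ and some positive continuous $a$, and let $y=1+\zeta(t)$. Then
\begin{equation}\label{key}
I(y)\le \ell:=\theta y-\Lambda(c,\theta)-D_{c,\theta}(\zeta)+\mathcal H(a|\lambda e^g).
\end{equation}
If $x<y$ in (\ref{limit}), then $\liminf n^{-1}\log P(N(t)\ge k)\ge-\ell$.
\end{lemma}

\begin{proof}
By Lemmas \ref{l2} and \ref{l3}, under $P^a_{c,\theta}$ we have $N(t)/n\to y$ and $n^{-1}\log(dP^a_{c,\theta}/dP)\to\ell$ in probability. This gives the second claim. With Lemma \ref{l4} it yields $I(x)\le\ell$ for all $x<y$, and $I$ is continuous.
\end{proof}

Now let $x>\bar x$ and fix any $c$. The end point $y_\theta=1+z_{c,\theta}(t)$ is continuous in $\theta$ and equals $\bar x$ at $\theta=0$. By (\ref{key}) we have $\theta y_\theta\ge\Lambda(c,\theta)$, so $y_\theta\to\infty$ by (\ref{coerc}). Hence $y_{\tilde\theta}=x$ for some $\tilde\theta>0$, which is bounded uniformly in $c$. Applying (\ref{key}) to $\tilde z=z_{c,\tilde\theta}$ we obtain
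\begin{equation}\label{sand}
I+D_{c,\tilde\theta}(\tilde z)\le\tilde\theta x-\Lambda(c,\tilde\theta)\le S(c).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th1}]
We begin with (ii). Let $S(c)=I$. By (\ref{sand}), $\tilde\theta$ is a maximizer and $D_{c,\tilde\theta}(\tilde z)=0$. Since $p>0$ on $[0,t)$, we have $\tilde z^+=c\tilde z$ a.e. Hence $D_{c,\theta}(\tilde z)=0$ for every $\theta$.

Let $\tilde g$ and $g$ belong to $\tilde\theta$ and $\theta$, and put $a=\lambda e^{\tilde g}$. Under $P_{c,\tilde\theta}$ we then have, in probability,
$$n^{-1}\log\big(dP_{c,\tilde\theta}/dP^a_{c,\theta}\big)\to I-\big[\theta x-\Lambda(c,\theta)\big]-\mathcal H(\lambda e^{\tilde g}|\lambda e^g).$$
The limit is nonnegative, by Markov's inequality for the reciprocal ratio. By Lemma \ref{l1}, $|g(s)-\tilde g(s)|\ge|\theta-\tilde\theta|(1-C(t-s))$. Therefore, for bounded $\theta$,
\begin{equation}\label{quad}
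I-\big[\theta x-\Lambda(c,\theta)\big]\ge\gamma(\theta-\tilde\theta)^2 .
\end{equation}
So $\tilde\theta$ is the only maximizer, and $\Lambda_{\theta\theta}>0$ there. This proves (ii), apart from the values of $c$ on the zero set of $z$. That set is countable by (iii).

To prove (iii), let $(c,\theta)$ be optimal and suppose that $z(s_0)=z'(s_0)=0$ with $0<s_0<t$. Let $\chi\ge0$ be smooth, equal to $1$ near $s_0$, and zero near $0$ and $t$. The function $z+\varepsilon\chi$ solves (\ref{forw}) with $a=\lambda e^g+b$ if
$$\int_0^r\Pi(s,r)b(s)\,ds=\varepsilon\chi(r)-\int_0^r\kappa(s,r)\big[(z+\varepsilon\chi)^+-z^+\big]ds .$$
The right side vanishes at $r=0$ and has $C^1$ norm $O(|\varepsilon|)$. Since $\Pi(r,r)=1$, differentiation gives a Volterra equation of the second kind. It has a continuous solution $b$ with $\|b\|=O(|\varepsilon|)$. For small $\varepsilon$ the rate $a$ is then positive, and $\mathcal H(a|\lambda e^g)=O(\varepsilon^2)$. The end point is unchanged and $\theta x-\Lambda(c,\theta)=I$, so (\ref{key}) gives
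$$D_{c,\theta}(z+\varepsilon\chi)\le C\varepsilon^2 .$$
We add these inequalities for $\varepsilon>0$ and $-\varepsilon$. Using $cz=z^+$ we find
\begin{equation}\label{graze}
\int_0^tp\,\big(\varepsilon\chi-|z|\big)^+ds\le C\varepsilon^2 .
\end{equation}
But for any $L$, and $\varepsilon$ small enough, $|z|\le\varepsilon/2$ on $|s-s_0|\le L\varepsilon$. The left side of (\ref{graze}) is then at least $p(s_0)L\varepsilon^2/2$. This is a contradiction for large $L$.

For (i), take $y>x$ and apply Lemma \ref{l5} to an optimal ray for the level $y$. By (ii), $\ell=I(y)$. Letting $y\downarrow x$ gives the lower bound $-I$. Both assertions of (i) now follow from Lemma \ref{l4}.
\end{proof}

\section{Analysis of the prefactor}

We assume the hypotheses of Theorem \ref{th2}. Then $z$ and $z'$ have no common zero in $[0,t]$, for any $z\in\mathcal Z$. By compactness there is $\rho\in(0,1)$ such that
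\begin{equation}\label{rho}
|z'(s)|\ge\rho\quad\text{whenever }z\in\mathcal Z\text{ and }|z(s)|\le\rho .
\end{equation}
We take $\rho<|x_0-1|$, and in case (a) also $\rho<|x-1|$. The set $\{|z|\le\rho\}$ is then a union of intervals, which we call \emph{crossing intervals}. On each of them $z$ is monotone and has one zero, and their lengths are bounded below. In case (b) the last interval has its zero at $t$.

So the number of zeros in $(0,t)$ is bounded. It is locally constant on $\mathcal Z$, and the zeros depend continuously on $z$. With Theorem \ref{th1}(ii) this proves the assertions about the sets $\mathcal O_j$.

For $\alpha^*\in\mathcal O_j$ we denote the corresponding optimal quantities by $\theta^*,p^*,z^*$. We use the maximum norm for $\alpha$. Since $\theta^*$ is unique and $\mathcal O_j$ is compact, for each $\omega>0$ there is $r>0$ such that, for large $n$,
\begin{equation}\label{close}
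|\theta_\alpha-\theta^*|+\|p_\alpha-p^*\|+\|z_\alpha-z^*\|+\|z_\alpha'-{z^*}'\|\le\omega\quad\text{if }|\alpha-\alpha^*|\le r .
\end{equation}
Now $\Lambda_{\theta\theta}$ is continuous and positive at optimal pairs. So for small $U_j$ and large $n$, the maximizer $\theta_\alpha$ is unique on $U_j$. Also $\theta_\alpha$, $\sigma_\alpha$, $p_\alpha(\alpha_i)$ and $|z_\alpha'(\alpha_i)|$ lie between positive constants, and for bounded $\theta$,
\begin{equation}\label{quadn}
S_n(\alpha)-\big[\theta k/n-\Lambda_n(c_\alpha,\theta)\big]\ge\gamma(\theta-\theta_\alpha)^2 .
\end{equation}
We write $P_\alpha$, $E_\alpha$ and $D_\alpha$ for the objects that belong to $(c_\alpha,\theta_\alpha)$.

The optimal rays for the levels $N(0)/n$ and $k/n$ approach $\mathcal Z$ in $C^1$. Their zeros therefore approach some $\mathcal O_j$, except that in case (b) there may be one more zero within $O(1/n)$ of $t$. Omitting that switch changes $S_n$ by $O(1/n)$. So there are points $\alpha^n$, approaching $\bigcup_j\mathcal O_j$, with
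\begin{equation}\label{near}
S_n(\alpha^n)\le I_n+C/n .
\end{equation}
Since $S_n$ is Lipschitz, the right sides of (\ref{main}) and (\ref{tail}) are at least $n^{-C}e^{-nI_n}$. We call a quantity \emph{negligible} if it is $O(\exp(-nI_n-\gamma n^{1/10}))$ for some $\gamma>0$.

\begin{lemma}\label{l6}
Let $z^*\in\mathcal Z$ and $w\ge1$, let $\varepsilon$ be small and $n$ large, and suppose that
$$\|Z/n-z^*\|\le\varepsilon,\qquad W_{\rho/2}(z^*)\le w,\qquad0\le N(t)-k\le w .$$
Then $Z$ has zeros $\hat\alpha_i$ with $|\hat\alpha-\alpha^*|\le C\varepsilon$, and
$$\int_0^t(Z^+-c_\alpha Z)\,ds\le Cw^2/n\quad\text{whenever }|\alpha-\hat\alpha|\le1/n .$$
\end{lemma}

\begin{proof}
The zeros exist by (\ref{rho}), because $Z$ moves in unit steps. Outside the crossing intervals $Z$ has the sign of $z^*$, and the integrand vanishes.

On a crossing interval where $z^*$ increases we have $Z(r)-Z(s)\ge\rho n(r-s)/2-w$ for $s\le r$. So $Z$ can be positive before $\hat\alpha_i$, or negative after it, only within distance $2w/(\rho n)$ of $\hat\alpha_i$. At such times $|Z|\le w$. Between $\hat\alpha_i$ and $\alpha_i$ we have $|Z|\le w+C$. Decreasing intervals are symmetric. On the last interval in case (b) we argue in the same way from the time $t$, where $|Z(t)|\le w+C$.
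\end{proof}

For $0<\delta\le\rho/2$ we define the event
$$\Omega_\delta=\big\{0\le N(t)-k\le n^{1/10},\ \ W_\delta(z^*)\le n^{1/10}\text{ for some }z^*\in\mathcal Z\big\}.$$

\begin{lemma}\label{l7}
For each such $\delta$, the probability of $\{N(t)\ge k\}\setminus\Omega_\delta$ is negligible.
\end{lemma}

\begin{proof}
Let $\omega\le\delta/14$ be a small number, to be fixed below, and let $\varepsilon\le\omega$ be much smaller than the radius $r$ in (\ref{close}). By Lemma \ref{l4} and $I_n\to I$, it suffices to work on $\{\|Z/n-z^*\|\le\varepsilon\}$, for each of finitely many $z^*\in\mathcal Z$. We split this event according to a point $\alpha\in n^{-1}\mathbb Z^j$ within distance $1/n$ of the zeros $\hat\alpha$. There are $O(n^j)$ parts, and (\ref{close}) holds for each.

Put $W=W_{\delta/2}(z_\alpha)$ and $l=N(t)-k\ge0$. By (\ref{close}) we have $W_\delta(z^*)\le W$. So $W+l>n^{1/10}$ outside $\Omega_\delta$. Also $w=W+l+1\le7\omega n$ for large $n$. Lemma \ref{l6} gives $D_\alpha(Z)\le C\omega w$, with $C$ independent of $\omega$. By Lemma \ref{l2},
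$$dP/dP_\alpha\le\exp\big[-nI_n-\theta_\alpha l+C\omega(W+l+1)\big].$$

By Lemma \ref{l3} there is $\gamma_1>0$, depending on $\delta$ but not on $\omega$, such that $\gamma_1\le\theta_\alpha$ and $P_\alpha(W>y)\le Cn^2e^{-\gamma_1y}$ for $y\le\delta n/2$. We fix $\omega$ so that $C\omega\le\gamma_1/4$ in the exponent. The probability of one part, outside $\Omega_\delta$, is then at most
$$Ce^{-nI_n-\gamma_1n^{1/10}/4}\,E_\alpha\big[e^{\gamma_1W/2};\,W\le\delta n/2\big].$$
The expectation is $O(n^2)$.
\end{proof}

The next lemma is the main step. The unknown factor $e^{-D_\alpha(Z)}$ is nearly a Gaussian function of $\alpha$. Its center is random, but its integral is not.

\begin{lemma}\label{l8}
Let
$$\Xi=\sum_{j=0}^J\int_{U_j}G_n(\alpha)\,e^{-D_\alpha(Z)}\,d\alpha .$$
For each $\eta>0$ there is $\delta>0$ such that $|\Xi-1|\le\eta$ on $\Omega_\delta$, for all large $n$.
\end{lemma}

\begin{proof}
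Let $\omega$ be small. Choose $r$ as in (\ref{close}), so small that the cubes $|\alpha-\alpha^*|\le r$ lie in $U_j$, and that $p^*$ and ${z^*}'$ vary by at most $\omega$ over a distance $r$. We then take $\delta\le\omega$ small in terms of $r$. On $\Omega_\delta$ some $z^*\in\mathcal Z$ has $W_\delta(z^*)\le n^{1/10}$, and hence $\|Z/n-z^*\|\le\delta t+o(1)$. Lemma \ref{l6} supplies zeros $\hat\alpha$ with $|\hat\alpha-\alpha^*|\le r/2$.

Consider first those $\alpha$ that have a different dimension from $\alpha^*$, or that satisfy $|\alpha-\alpha^*|\ge r$. For these, $c_\alpha\ne c_{\alpha^*}$ on a set of positive measure. By (\ref{bounds}) and compactness, $D_\alpha(z^*)\ge\gamma(r)>0$ uniformly. So $D_\alpha(Z)\ge n\gamma(r)/2$ if $\delta$ is small, and these $\alpha$ contribute $o(1)$ to $\Xi$.

Now let $|\alpha-\alpha^*|<r$. Put $u_i=\alpha_i-\hat\alpha_i$, $v_i={z^*}'(\alpha_i^*)$ and $m_i=p^*(\alpha_i^*)|v_i|$. We have
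$$D_\alpha(Z)=\int_0^tp_\alpha\,(Z^+-c_{\hat\alpha}Z)\,ds+\sum_i\mathrm{sgn}(v_i)\int_{\hat\alpha_i}^{\alpha_i}p_\alpha Z\,ds .$$
The first term is $O(n^{-4/5})$ by Lemma \ref{l6}. In the $i$th integral,
$$Z(s)=nv_i(s-\hat\alpha_i)(1+O(\omega))+O(n^{1/10}),\qquad p_\alpha(s)=p^*(\alpha_i^*)+O(\omega).$$
Since $n^{1/10}|u|\le\omega nu^2+n^{-4/5}/\omega$, we obtain
$$D_\alpha(Z)=(1+O(\omega))\,\frac n2\sum_im_iu_i^2+o(1).$$
Also $G_n(\alpha)=(1+O(\omega))\prod_i(nm_i/2\pi)^{1/2}$. The range of integration contains the cube $|u|<r/2$. Hence $\Xi=1+O(\omega)+o(1)$, uniformly on $\Omega_\delta$.
\end{proof}

It remains to prove a local limit theorem for the tilted queue. We call $\alpha\in U_j$ \emph{relevant} if $S_n(\alpha)\le I_n+n^{-2/3}$. By compactness, the relevant points approach $\mathcal O_j$.

\begin{lemma}\label{l9}
Uniformly for relevant $\alpha$ and integers $0\le l\le n^{1/10}$,
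$$P_\alpha(N(t)=k+l)\sim\frac1{\sigma_\alpha\sqrt{2\pi n}} .$$
\end{lemma}

\begin{proof}
It suffices to consider a sequence of relevant points with $\alpha\to\alpha^*\in\mathcal O_j$. Then $\sigma_\alpha\to\sigma>0$.

\emph{Step 1: the central limit theorem.} We apply (\ref{sand}) to $c_\alpha$, with the levels $N(0)/n$ and $k/n$. Together with (\ref{quadn}) it gives
$$D_{c_\alpha,\tilde\theta}(\tilde z)\le n^{-2/3},\qquad|\tilde\theta-\theta_\alpha|\le Cn^{-1/3}.$$
So $\tilde z\to z^*$ in $C^1$, and $\tilde z$ has a simple zero near each $\alpha_i$. The first inequality puts this zero within $Cn^{-1/3}$ of $\alpha_i$. In case (b) we also have $\tilde z(t)=O(1/n)$.

Let $\mathcal E=\{\|Z/n-\tilde z\|\le Cn^{-1/3}\}$, with $C$ large. On $\mathcal E$ the function $Z^+-c_\alpha Z$ is $O(n^{2/3})$, and it vanishes outside a set of measure $O(n^{-1/3})$. For fixed real $\xi$ and $\theta=\theta_\alpha+\xi/\sqrt n$, Lemma \ref{l1} therefore gives
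$$D_{c_\alpha,\theta}(Z)-D_\alpha(Z)=O(n^{-1/6})\quad\text{on }\mathcal E .$$
By Lemma \ref{l3}, $P_{c_\alpha,\theta}(\mathcal E^c)=O(\exp(-n^{1/4}))$. We now use Lemma \ref{l2} at $\theta$ and at $\theta_\alpha$. Since $\partial_\theta\Lambda_n(c_\alpha,\theta_\alpha)=k/n$, Taylor's formula yields
$$E_\alpha\big[e^{\xi(N(t)-k)/\sqrt n};\,\mathcal E\big]=e^{\xi^2\sigma^2/2+o(1)}\,P_{c_\alpha,\theta}(\mathcal E)\to e^{\xi^2\sigma^2/2}.$$
Hence under $P_\alpha$ the variable $(N(t)-k)/\sqrt n$ is asymptotically normal, with mean $0$ and variance $\sigma^2$.

\emph{Step 2: an independent Poisson term.} Fix $t_0<t$ such that $z^*$ has no zero in $[t_0,t)$. We define a second tilted system $N'$, in which the regime is frozen from time $t_0$ on.
\begin{itemize}
\item If $z^*<0$ on $[t_0,t)$, then $N'$ has infinitely many servers from time $t_0$ on.
\item If $z^*>0$ on $[t_0,t)$, then each server that is busy at $t_0$ begins a new service after every completion, whether or not a customer is waiting. Here $N'$ is $N(t_0)$ plus the later arrivals, minus the later completions.
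\end{itemize}
The two systems have the same arrivals. When $Z(t_0)$ has the sign of $z^*(t_0)$, as it does on $\mathcal E$, they also share all services begun up to the time $\tau=\inf\{s\ge t_0:N(s)=n\}$.

In both cases $N'(t)$ is the sum of a Poisson variable with mean at least $\gamma n$ and an independent integer variable. The Poisson variable counts the arrivals after $t_0$, in the first case only those still present at $t$. Therefore $|E_\alpha e^{i\xi N'(t)}|\le e^{-\gamma n\xi^2}$ for $|\xi|\le\pi$. By Fourier inversion and dominated convergence, a central limit theorem for $N'(t)$ implies the local one.

In case (a) we have $\tau>t$ on $\mathcal E$. So $N'(t)=N(t)$ there, and the proof is complete.

\emph{Step 3: case (b).} Let $R(u)$ be the number of services, in the two systems together, that both begin and end in $[t-u,t]$. In either system services begin with intensity at most $Cn$, because the hazard rates are bounded. One that begins in $[t-u,t]$ ends there with conditional probability at most $Cu$. So $R(u)$ is at most $Cu$ times the number of starts, plus a martingale with second moment $O(nu^2)$. Hence
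\begin{equation}\label{R}
E_\alpha R(u)\le Cnu^2,\qquad E_\alpha R(u)^2\le C(nu^2+n^2u^4).
\end{equation}

On $\mathcal E$ either $\tau>t$ and $N(t)=N'(t)$, or else $u=t-\tau\le Cn^{-1/3}$ and $|N(t)-N'(t)|\le R(u)$. By (\ref{R}) the difference is $O(n^{1/3})$ in probability. So $N'(t)$ satisfies the same central limit theorem as $N(t)$, and hence the local one.

It remains to show that the following event has probability $o(n^{-1/2})$: the numbers $N(t)$ and $N'(t)$ differ, and one of them is within $2n^{1/10}$ of $n$. By Lemma \ref{l3} we may assume that $\mathcal E$ holds and that $W_{\rho/2}(z^*)\le n^{1/10}$. Then
$$|N(t)-n|=|Z(t)-Z(\tau)|\ge\rho nu/2-n^{1/10}.$$
Put $u_0=12n^{-9/10}/\rho$. If $u\le u_0$, then $R(u_0)\ge1$, which has probability $O(n^{-4/5})$. If $u>u_0$, then it is $N'(t)$ that is close to $n$, and so $R(u)\ge\rho nu/4$. By (\ref{R}),
$$P_\alpha\big(R(2v)\ge\rho nv/4\big)\le C(n^{-1}+v^2).$$
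Summing over $v=2^iu_0\le Cn^{-1/3}$ gives $O(n^{-2/3})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Given $\eta>0$, take $\delta$ from Lemma \ref{l8}. For $0\le l\le n^{1/10}$ let $\Omega_{\delta,l}=\Omega_\delta\cap\{N(t)=k+l\}$. Lemma \ref{l2} and Fubini's theorem give the exact identity
\begin{equation}\label{exact}
E\big[\Xi;\,\Omega_{\delta,l}\big]=\sum_{j=0}^J\int_{U_j}G_n(\alpha)\,e^{-nS_n(\alpha)-\theta_\alpha l}\,P_\alpha(\Omega_{\delta,l})\,d\alpha .
\end{equation}
By Lemma \ref{l8}, the left side lies between $(1-\eta)P(\Omega_{\delta,l})$ and $(1+\eta)P(\Omega_{\delta,l})$.

Points that are not relevant make a negligible contribution to (\ref{exact}), (\ref{main}) and (\ref{tail}). For relevant $\alpha$ and large $n$, the ray $z_\alpha$ is within $\delta/2$ of $\mathcal Z$ in $C^1$. Lemmas \ref{l3} and \ref{l9} then give $P_\alpha(\Omega_{\delta,l})\sim1/(\sigma_\alpha\sqrt{2\pi n})$, uniformly. By Lemma \ref{l7}, the restriction to $\Omega_\delta$ changes $P(N(t)=k)$ and $P(N(t)\ge k)$ by negligible amounts. Since $\eta$ is arbitrary, taking $l=0$ proves (\ref{main}), and summing over $l$ proves (\ref{tail}).

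The upper bound in (\ref{poly}) follows from (\ref{main}). For the lower bound, Lemma \ref{l2} and $D_\alpha\ge0$ give $P(N(t)=k)\ge e^{-nS_n(\alpha)}P_\alpha(N(t)=k)$. We use this at the points $\alpha^n$ of (\ref{near}), together with Lemma \ref{l9}.
\end{proof}

\section{Analysis of the backlog problem}

\begin{proof}[Proof of Theorem \ref{th3}]
Let $s_0=q_0/(1-\lambda)$. Substitution in (\ref{forw}) with $\theta=0$ shows that the fluid limit is
$$z(s)=q_0-(1-\lambda)s\quad(s\le s_0),\qquad z(s)=-(1-\lambda)\int_0^{s-s_0}\bar F\quad(s\ge s_0).$$
So $\bar x<1$ for $t>s_0$, and Theorem \ref{th1} applies to all $x\ge1$.

For $c\equiv1$ we have $g\equiv\theta$, and (\ref{back}) is a renewal equation. If $\nu(t)$ counts the points in $[0,t]$ of a stationary renewal process with density $f$, its solution gives
$$\Lambda(1,\theta)=\lambda t(e^\theta-1)+\theta x_0+\log Ee^{-\theta\nu(t)} .$$
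Since $\nu(t)/t\to1$, we have $\Lambda(1,L/t)\to-(1-\lambda)L$ for each $L>0$. Hence $S(1)\to\infty$ as $t\to\infty$, uniformly in $x\ge1$. For $c\equiv0$ we have $\Lambda(0,\theta)\ge\lambda(e^\theta-1)\int_0^t\bar F$, so $S(0)$ stays bounded for bounded $x$. Thus for any $X>1$ and all large $t$, the function $c\equiv1$ is not optimal at any level in $[1,X]$.

Now fix such a $t$. In every tilted queue, departures have intensity at most $C_tn$, with $C_t$ independent of $(c,\theta)$. By Lemma \ref{l3} and (\ref{bounds}), every ray satisfies
$$\lambda e^\theta\bar F(t)-C_t\le z'(s)\le\lambda e^\theta .$$
If $x$ is large, the right inequality forces $\theta$ to be large on an optimal ray. The left one then shows that $z$ increases from $z(0)>0$. So $c\equiv1$, which proves (iii).

Let $x_*(t)$ be the smallest $x\ge1$ at which $c\equiv1$ is optimal. It exists by continuity, and it exceeds $X$. For $1<x<x_*(t)$ every optimal ray has a zero. It starts and ends at positive values, so Theorem \ref{th1}(iii) gives (i). As $x\uparrow x_*(t)$, a subsequence of the optimal pairs converges to an optimal pair for $x_*(t)$. The limiting ray has a zero in $(0,t)$, and by Theorem \ref{th1}(iii) it changes sign there. The ray of $c\equiv1$ is positive a.e., so by the same result it has no zero. This proves (ii).
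\end{proof}

We end with the exponential case $f(y)=f_0(y)=e^{-y}$, with $\lambda$ constant. Here (\ref{back}) reduces to $p=1-e^{-g}$. With $w=e^g-1$ we find
$$w(s)=(e^\theta-1)\exp\Big[-\int_s^t(1-c)\Big],\qquad \Lambda=\int_0^t\Big(\lambda w-\frac{cw}{1+w}\Big)ds+x_0\log(1+w(0)).$$
The rays solve $z'=\lambda e^g-\min(1+z,1)e^{-g}$.

In this case the non-tangency condition in (b) always holds. Suppose that an optimal ray has $z(t)=z'(t)=0$. Since $g$ is nondecreasing, all its earlier zeros are downcrossings, so $z$ has a constant sign just before $t$. If the sign is positive, then $z'$ is constant there, and so $z=0$. If it is negative, then $z''(t^-)>0$, and so $z>0$. Both are contradictions.

To compare with \cite{zk}, we set $\lambda=1-\varepsilon$, $x_0=1+\varepsilon X_0$, $x=1+\varepsilon X$ and $\theta=\varepsilon\vartheta$, with $\varepsilon=\beta/\sqrt n$. This comparison is only formal, since our theorems keep $\lambda$ fixed. For one downcrossing at $\alpha$, and $\tau=t-\alpha$,
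$$\frac{\Lambda-\theta}{\varepsilon^2}\to\vartheta\big[(1+X_0-\alpha)e^{-\tau}-1\big]+\frac{\vartheta^2}2\big[1+(2\alpha-1)e^{-2\tau}\big].$$
At a stationary point we get $p(\alpha)/\varepsilon\to(\alpha-X_0)/(2\alpha)$ and $|z'(\alpha)|/\varepsilon\to X_0/\alpha$. The coefficient of $n^{-1/2}e^{-nI}$ in (\ref{rays}) then becomes
$$\sqrt{\frac{X_0}{2\pi}}\,\Big[(\alpha^2+\alpha X_0-X_0)e^{-2\tau}-(\alpha^2-\alpha X_0-X_0)\Big]^{-1/2}.$$
This is the amplitude $G^-$ that Zhen and Knessl obtain from the transport equation in section 5 of \cite{zk}. The same computation with two crossings gives the amplitude of the returned rays in their Theorem 2(iii).

\end{document}
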